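# Rapidly mixing Markov chains for independent sets: which bounds on edge degrees suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which downward-closed conditions on the degrees of the two ends of each edge guarantee rapid mixing for uniformly random independent sets. There are graphs of maximum degree 6, with no two vertices of degree 6 adjacent, on which every chain that changes a small fraction of the vertices per step mixes exponentially slowly. Approximate counting on graphs with this degree condition is intractable unless $NP=RP$. Conversely, if no edge joins a vertex of degree at least 5 to one of degree at least 6, then the Insert/Delete/Drag chain mixes in polynomial time, and in $O(n\log n)$ time when the maximum degree is bounded.

---

In this paper, we ask how far the degree hypothesis can be relaxed in a theorem of Molloy [14]. That theorem concerns the Insert/Delete/Drag chain (IDD) of Dyer and Greenhill [8], whose stationary distribution is uniform on the independent sets of a graph. From an independent set $I$, the chain picks a uniformly random vertex $v$. If $v$ has no neighbour in $I$, a fair coin decides whether $v$ belongs to the new set. If $v$ has exactly one neighbour in $I$, then $v$ replaces it with probability $\frac18$. Molloy proved that IDD mixes in $O(n\log n)$ time on $n$-vertex graphs of maximum degree 4.

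For bounds on the maximum degree, the answer is known. Weitz [19] gave an approximate counting algorithm for maximum degree 5, and Chen, Liu and Vigoda [5] obtained $O(n\log n)$ mixing there. For maximum degree 6, Dyer, Frieze and Jerrum [7] showed that all local chains can be exponentially slow, and Sly [17] showed that approximate counting is intractable unless $NP=RP$.

Both negative results use graphs that are 6-regular or nearly so, and vertices of large degree need not be an obstacle in themselves. Liu and Lu [11] gave an approximate counting algorithm for bipartite graphs with degrees at most 5 on one side and arbitrary degrees on the other; see also [3]. This suggests that it might be enough for *one end of each edge* to have degree at most 5. We show that it is not, even if the other end has degree at most 6.

Let $\mathcal G$ be the class of graphs of maximum degree at most 6 in which no two vertices of degree 6 are adjacent.

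**Theorem 1** *There are a constant $c>0$ and arbitrarily large bipartite graphs $G\in\mathcal G$ with the following property, where $n=|V(G)|$. Every Markov chain on the independent sets of $G$ that has the uniform stationary distribution, and changes at most $cn$ vertices per step, has mixing time at least $e^{cn}$.*

**Theorem 2** *There is a constant $c>0$ such that, unless $NP=RP$, no randomized polynomial-time algorithm approximates the number of independent sets of every $n$-vertex graph in $\mathcal G$ within a factor $e^{cn}$.*

Call an edge *heavy* if one end has degree at least 5 and the other has degree at least 6. Our third theorem shows that these examples could not do without heavy edges.

**Theorem 3** *On $n$-vertex graphs with no heavy edge, IDD mixes in time $O(n^C)$ for an absolute constant $C$. For any fixed $\Delta$, it mixes in $O(n\log n)$ time on those of maximum degree at most $\Delta$.*

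Together, these results classify all monotone conditions on edge degrees. The *type* of an edge is the pair $(a,b)$, $a\le b$, of the degrees of its ends.

**Corollary 4** *Let $\mathcal D$ be a set of types that is closed downwards in both coordinates, and consider the graphs whose edges all have types in $\mathcal D$. If $(5,6)\notin\mathcal D$, then the conclusions of Theorem 3 hold for this class. If $(5,6)\in\mathcal D$, then the class contains $\mathcal G$, so the conclusions of Theorems 1 and 2 hold for it.*

In particular, Molloy's theorem extends to bounded-degree graphs in which just one end of each edge has degree at most 4, and in this form the number 4 is best possible. Likewise, a bound $\deg u+\deg v\le k$ on all edges $uv$ guarantees rapid mixing precisely when $k\le10$. Approximate counting under the latter bound also follows from the connective constant criterion of [16]. That criterion does not give Theorem 3, since graphs with no heavy edge can have arbitrarily large connective constant.

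Theorems 1 and 2 follow the plan of Sly [17] and Sly and Sun [18]: build a gadget with two phases, and join copies of it along the edges of another graph. Their gadgets come from an analysis of the phases of regular graphs. Ours are irregular, and we never identify their phases. We add edges one at a time, and compare the growth of the partition function with a lower bound of Ruozzi [15]. Doing this once produces a large variance, and doing it again produces two phases. Theorem 3 uses the spectral independence method of [1, 4, 5], with a weighting of Weitz's tree that treats three ranges of degree differently.

Throughout, $y_v$ is the indicator that $v$ lies in the independent set, $N_v$ is the neighbourhood of $v$, and logarithms are natural. The mixing time is the time needed to come within total variation distance $\frac14$ of stationarity from every initial state.

# 1 Graphs with Heavy Edges

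In this section we prove Theorems 1 and 2. We work with graphs whose vertices have weights $\lambda_v>0$. The weight of an independent set is the product of its vertex weights, and a random independent set is chosen proportionally to weight.

A weighted graph is *admissible* if each vertex has a *capacity*, 5 or 6, such that:

- no degree exceeds the capacity, and no two vertices of capacity 6 are adjacent;
- each $\lambda_v$ is a product of at most $\mathrm{capacity}(v)-\deg v$ *factors* from $[\frac23,\frac56]$.

Factors can be simulated by pendant trees; similar field gadgets appear in [9]. The *ratio* of a rooted tree is the number of its independent sets containing the root, divided by the number avoiding the root. Joining $v$ to the root of a tree of ratio $\rho$ multiplies $\lambda_v$ by $1/(1+\rho)$, and multiplies the weights of all independent sets by a common constant.

**Claim 5** *The ratios of rooted trees in which each vertex has at most 3 children are dense in $[\frac15,\frac12]$.*

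**Proof** If the subtrees at the children of the root have ratios $\rho_i$, then the tree has ratio $\prod_i(1+\rho_i)^{-1}$. So the ratios $1,\frac12,\frac23,\frac13$ occur. Using at most two of these as further children of a new root, we can pass from ratio $\rho$ to ratio $\kappa/(1+\rho)$ for any $\kappa\in\{\frac3{10},\frac38,\frac49,\frac12,\frac35\}$. These five maps contract $[\frac15,\frac12]$ by a factor of at least 2, and the union of their images is the whole interval. Iterating them from $\rho=\frac12$ gives a dense set. $\square$

Thus an admissible graph can be turned into a member of $\mathcal G$, with an arbitrarily small error in each factor. This preserves bipartiteness.

We will often write weights in the following form. Take numbers $\tau_v\in(0,1)$ with $\tau_u+\tau_v<1$ on each edge. Let $p_v$ be the Bernoulli distribution with mean $\tau_v$, and set
$$\xi_v=\frac{y_v-\tau_v}{1-\tau_v},\qquad x_{uv}=\frac{\tau_u}{1-\tau_u-\tau_v}.$$
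Checking the four cases shows that
$$1-\xi_u\xi_v\ \propto\ (1-y_uy_v)(1+x_{vu})^{y_u}(1+x_{uv})^{y_v}.\tag{1}$$
Hence $\prod_v p_v(y_v)\prod_{uv}(1-\xi_u\xi_v)$ vanishes unless $y$ is independent, and is then proportional to its weight under
$$\lambda_v=\frac{\tau_v}{1-\tau_v}\prod_{u\in N_v}(1+x_{uv}).\tag{2}$$

A *block* is an admissible bipartite graph with a nonempty set $T$ of *terminals*, all on the same side, and a parameter $x\in[0.24,0.36]$. Each terminal has a designated factor equal to $1/(1+x)$. To *link* terminals $t,t'$ of two blocks with the same parameter, we remove their designated factors and join them by a weighted path of odd length, as follows.

**Claim 6** *For each $\theta\in(0,1)$ and $j\ge2$, there is a link with $2j$ inner vertices that preserves admissibility. After summing over its inner vertices, its effect is to multiply weights by a constant times*
$$1-J(y_t-\theta)(y_{t'}-\theta),\qquad\text{where }\ \tfrac1{500}<16^{j-2}J<\tfrac1{100}.$$

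We call $\theta$ the *centre* of the link and $J$ its *strength*.

**Proof** Put $\omega=x(1-\theta)/(1+x)<0.265$. Along the path, take the values of $\tau$ to be
$$\theta,\ \omega,\ \tfrac15,\dots,\tfrac15,\ \omega,\ \theta,$$
and give the inner vertices the weights (2). Since $\omega/(1-\theta-\omega)=x$, the contribution of (1) at $t$ and $t'$ exactly cancels their designated factors.

Under $p_v$, the variable $\xi_v$ has mean 0 and variance $\tau_v/(1-\tau_v)$. So when we expand $\prod(1-\xi_u\xi_v)$ and average over the inner vertices, only the empty product and the full product survive. This gives the stated form, with
$$J=\left(\frac{x}{(1+x)(1-\omega)}\right)^2 16^{1-j}.$$
The possible inner weights are
$$\frac{x(1-\omega)}{4/5-\omega},\qquad \frac{4}{15(4/5-\omega)},\qquad \frac49.$$
All lie in $[0.3,0.5]\subset[(\frac23)^3,(\frac56)^3]$, so the inner vertices can be given capacity 5. $\square$

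Our main lemma provides blocks with two phases.

**Lemma 7** *There are $\theta\in(0,1)$, $r>0$ and a sequence of blocks, with a common parameter and with $m=|T|\to\infty$, such that the following holds. Let $I$ be a random independent set and put $z=|I\cap T|/m-\theta$. Then*
$$\Lambda(h)=\lim\frac1m\log\mathbf{Exp}(e^{hmz})$$
*exists for every real $h$, and its left and right derivatives at 0 are $-r$ and $r$.*

We first show how the lemma yields the two theorems. Discarding at most two terminals, we assume that $3$ divides $m$.

Fix $0<\epsilon\le\frac1{600}$. Choose a link with centre $\theta$ whose strength satisfies $J\le\epsilon r^2$ and $\Lambda(\pm J)<Jr(1+\epsilon)$. Write $A=Jmr^2/3$. Every sufficiently late block of the sequence satisfies
$$\mathbf{Exp}(e^{\pm Jmz})\le e^{Jmr(1+\epsilon)},\qquad \mathbf{Pr}(|z\mp r|\le\epsilon r)\ge e^{-3\epsilon A},\qquad 3e(m+1)\le e^{\epsilon A}.\tag{3}$$

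Only the middle inequality needs comment. Since $\Lambda$ is convex, there is a point $0<h<\epsilon Jr^2/2$ at which it is differentiable and $|\Lambda'(h)-r|<\epsilon r$. If we tilt the distribution by $e^{hmz}$, then $z\to\Lambda'(h)$ in probability, by Chernoff's bound. The tilt changes probabilities by a factor of at most $e^{hm}$. This handles $+r$, and $-r$ is symmetric.

Fix one block satisfying (3). Given a cubic graph $\Gamma$ on $k$ vertices, place a copy of the block at each vertex. In each copy, independently, order the terminals uniformly at random and allot one third of the list to each incident edge. For each edge of $\Gamma$, link the two lists of $m/3$ terminals in order. The resulting graph is admissible, and it is bipartite if $\Gamma$ is.

Let $z_v$ be the value of $z$ in the copy at $v$, and let $\hat z_v$ be the nearest point to $z_v$ in $[-r(1+\epsilon),r(1+\epsilon)]$. For a set $\mathcal S$ of vectors, let $Z(\mathcal S)$ be the expectation, over independent samples from the copies, of
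$$\mathbf 1[(z_v)\in\mathcal S]\prod_{\text{links }tt'}\bigl(1-J(y_t-\theta)(y_{t'}-\theta)\bigr).$$
For $\sigma\in\{\pm1\}^k$, let $\mathcal S_\sigma$ be the set where $|z_v-\sigma_vr|\le\epsilon r$ for all $v$. Finally, for any real vector $w$, put $Q(w)=-\sum_{uv\in E(\Gamma)}w_uw_v$.

**Claim 8** *For any fixed $\sigma$ and $\mathcal S$, with probability $1-e^{-\Omega(k)}$ over the orderings,*
$$\log Z(\mathcal S_\sigma)\ge A\bigl(Q(\sigma)-10\epsilon k\bigr),\qquad \log Z(\mathcal S)\le A\Bigl(\sup_{z\in\mathcal S}Q(\hat z/r)+\epsilon k\Bigr).$$

**Proof** For the lower bound, condition each copy on $|z_v-\sigma_vr|\le\epsilon r$. By (3), this costs at most $3\epsilon Ak$ in the logarithm. Now apply Jensen's inequality, together with $\log(1-w)\ge-w-w^2$ for $|w|\le\frac12$. On average over the orderings, each link along $uv$ contributes at least
$$-Jr^2(\sigma_u\sigma_v+3\epsilon)-J^2\ \ge\ -Jr^2(\sigma_u\sigma_v+4\epsilon).$$
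So the expectation of $\log Z(\mathcal S_\sigma)$ is at least $A(Q(\sigma)-9\epsilon k)$. Changing one ordering changes $\log Z(\mathcal S_\sigma)$ by at most $m$, and the bounded differences inequality [13] gives the first assertion.

For the upper bound, fix $(z_v)$ and average over the orderings. The list of terminal values at $v$ is then a sequence of independent Bernoulli variables with mean $\theta+z_v$, conditioned on its sum being equal to its expected sum. That condition has probability at least $1/(m+1)$. So the average of the product over links is at most
$$(m+1)^k\prod_{uv}(1-Jz_uz_v)^{m/3}\le(m+1)^k e^{JmQ(z)/3}.$$
Since $|z_v|\le1$ and $\Gamma$ is cubic, we have $Q(z)\le Q(\hat z)+3\sum_v|z_v-\hat z_v|$. The first part of (3) gives $\mathbf{Exp}(e^{Jm|z_v-\hat z_v|})\le3$. Therefore the expectation of $Z(\mathcal S)$ is at most
$$(3(m+1))^k\exp\Bigl(A\sup_{z\in\mathcal S}Q(\hat z/r)\Bigr).$$
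Markov's inequality and the last part of (3) finish the proof. $\square$

The construction contains $O(k)$ factors, drawn from a fixed finite list. Using Claim 5, we replace them by fixed trees, accurately enough that the total error in the logarithm of any weight is at most $\epsilon Ak$. This gives a graph $G_\Gamma\in\mathcal G$ on $n=\Theta(k)$ vertices. For a constant $C_0$ independent of $\Gamma$, the number of its independent sets with $(z_v)\in\mathcal S$ is
$$Z(\mathcal S)\exp(C_0k\pm\epsilon Ak).\tag{4}$$

**Proof of Theorem 1:** Take $\Gamma$ to be a large cubic bipartite graph whose second eigenvalue is at most $\frac{17}6$; such graphs exist by [12]. Let $\chi_v=\pm1$ indicate the side of $v$, and put $U=\sum_v\chi_v\hat z_v$. The eigenvalue bound, applied to the vector $(\chi_v\hat z_v)$, gives
$$Q(\hat z)\le\frac{17}{12}\sum_v\hat z_v^2+\frac{U^2}{12k}.$$
If $|U|\le rk/2$, then $Q(\hat z/r)\le(\frac{23}{16}+5\epsilon)k$. On the other hand, $Q(\pm\chi)=\frac32k$, and $\pm U>rk/2$ on $\mathcal S_{\pm\chi}$.

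By Claim 8 and (4), we can therefore choose the orderings so that each of the events $U>rk/2$ and $U<-rk/2$ is at least $e^{Ak/32}$ times as likely as the event $|U|\le rk/2$.

We finish with the bottleneck argument of [7]. One of the two outer events, say $S$, has probability at most $\frac12$. Changing one vertex changes $U$ by at most $1/m$. So for small $c$, the chain can leave $S$ only by entering the middle event.

Start the chain from the uniform distribution on $S$. By stationarity, it is in the middle event at any given time with probability at most $e^{-Ak/32}$. Its distance from stationarity after $t$ steps is thus at least $\frac12-te^{-Ak/32}$. The theorem follows. $\square$

**Proof of Theorem 2:** Let $\Gamma$ be any large cubic graph, and put
$$W=\max_\sigma Q(\sigma)=2\,\mathrm{maxcut}(\Gamma)-\tfrac32k.$$
Since $Q$ is linear in each coordinate, $Q(\hat z/r)\le(1+\epsilon)^2W\le W+5\epsilon k$ for every $z$. By Claim 8 and (4), with high probability the logarithm of the number of independent sets of $G_\Gamma$ is within $11\epsilon Ak$ of $C_0k+AW$.

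The block, the links and the trees have constant size. They can be built into an algorithm, along with rational approximations to $A$ and $C_0$. For small $c$, an $e^{cn}$-approximation to the count therefore determines $\mathrm{maxcut}(\Gamma)$ to within $7\epsilon k$, with high probability. For small enough $\epsilon$ this task is NP-hard [2]. It would follow that $NP\subseteq BPP$, and hence $NP=RP$. $\square$

To prove Lemma 7, we need Ruozzi's theorem that the partition function of a log-supermodular binary model is at least its Bethe approximation. A function $f\ge0$ on $\{0,1\}^S$ is *log-supermodular* if $f(y)f(y')\le f(y\wedge y')f(y\vee y')$ for all $y,y'$. We write $\mathrm{KL}$ for relative entropy, and state the theorem in the form that we use.

**Fact 9** [15] *Let $p_v$, $v\in V$, be nondegenerate Bernoulli distributions. Let $\nu_a$ be finitely many distributions on sets $\{0,1\}^{S_a}$, $S_a\subseteq V$, with one-vertex marginals $p_v$. Suppose that all the $\nu_a$ become log-supermodular after complementing one fixed set of coordinates. For real numbers $h_v$, put*
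$$Z=\sum_y\prod_vp_v(y_v)e^{h_v(y_v-p_v(1))}\prod_a\frac{\nu_a(y_{S_a})}{\prod_{v\in S_a}p_v(y_v)}.$$
*Let $d_v$ be the number of sets $S_a$ containing $v$. Then for any distributions $b_a$ with consistent one-vertex marginals $b_v$,*
$$\log Z\ge\sum_vh_v\bigl(b_v(1)-p_v(1)\bigr)+\sum_v(d_v-1)\mathrm{KL}(b_v\|p_v)-\sum_a\mathrm{KL}(b_a\|\nu_a).$$

Taking $b_a=\nu_a$ and $b_v=p_v$ shows that $Z\ge1$. For other choices, we will use the expansion
$$\mathrm{KL}\bigl((1+\gamma\phi)\nu\,\|\,\nu\bigr)=\tfrac12\gamma^2\mathbf{Exp}_\nu(\phi^2)+O(\gamma^3),\tag{5}$$
which holds as $\gamma\to0$ whenever $\phi$ has mean 0 under $\nu$.

**Lemma 10** *For every $K>0$, there is a block with $\mathbf{Var}(|I\cap T|)>K|T|$.*

**Proof** Take two disjoint copies of $K_{3,3}$. Add two vertices joined to all six left vertices, and two joined to all six right vertices. The result is a bipartite graph $B\in\mathcal G$ with 42 edges. It has four vertices of degree 6 and twelve of degree 5, and each of the latter has two neighbours of degree 6.

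We first choose $\tau$ so that all the weights (2) on $B$ equal 1. For $u\in[0.593,0.594]$, put
$$a=\frac1{u(1+u^2)}-1,\qquad b=\frac u{(1+u^2)^2}.$$
On this interval $0.2444<a<0.2477$ and $0.3245<b<0.3246$. The quantity $a(1+b)^5$ exceeds $1.009$ at the left end and is below $0.997$ at the right end. Fix $u$ at which it equals 1, and set
$$\tau_v=\alpha=\frac a{1+a+b}\ \text{ if }\deg v=6,\qquad \tau_v=\beta=\frac b{1+a+b}\ \text{ if }\deg v=5.$$
The quantity $x_{vw}$ is then $a$, $b$ or $u^2$, according as $(\deg v,\deg w)$ is $(6,5)$, $(5,6)$ or $(5,5)$. The weights (2) are $a(1+b)^5=1$ and $u^2(1+u^2)^2(1+a)^2=1$, as required.

Since $\alpha>0.1557$ and $\beta>0.2063$, we also have
$$\sum_{v\in B}\left(\frac{\deg v-1}{1-\tau_v}-\frac1{\tau_v}\right)>12(0.19)-4(0.51)>0.\tag{6}$$

Replace each vertex of $B$ by $N$ copies. A *partial lift* $F$ has, for each edge $vw$ of $B$, a matching between the copies of $v$ and the copies of $w$. It is *full* if all these matchings are perfect. Define
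$$D(F)=\log\sum_y\prod_vp_v(y_v)\prod_{vw\in E(F)}(1-\xi_v\xi_w).$$
Give $F$ the weights (2), and use the degrees in $B$ as capacities. Each vertex has one factor $1/(1+x)$, with $x\in\{a,b,u^2\}$, for each edge that it lacks. So $F$ is admissible.

Fact 9 applies with $\nu_{vw}=p_vp_w(1-\xi_v\xi_w)$, after complementing one side of $F$. This distribution gives probabilities $\tau_v$, $\tau_w$ and $1-\tau_v-\tau_w$ to $(1,0)$, $(0,1)$ and $(0,0)$. Define the $b$'s by adding a small $\gamma$ to each $\tau$ on the left side and subtracting it on the right side. For a full lift, (5) shows that the bound in Fact 9 is $N$ times
$$\tfrac12\gamma^2\sum_{v\in B}\left(\frac{\deg v-1}{1-\tau_v}-\frac1{\tau_v}\right)+O(\gamma^3).$$
So by (6), there is $c_0>0$ such that
$$D(F)\ge c_0N\quad\text{for every full lift }F.\tag{7}$$

Suppose that the lemma fails for $K$. We will construct a full lift that violates (7).

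Consider a partial lift $F$ and an edge $vw$ of $B$. Let $T$ and $T'$ be the sets of unmatched copies of $v$ and $w$ for this edge, each of size $m>0$. Put $S=\sum_{t\in T}(y_t-\tau_v)$, and define $S'$ similarly.

For $|h|\le\frac1{400}$, multiplying the weights on $T$ by $e^h$ produces a block with terminal set $T$. So the second derivative of $\log\mathbf{Exp}(e^{hS})$ is at most $Km$ on this interval. Writing $D=D(F)$, Fact 9 gives $D\ge0$ and
$$-D\le\log\mathbf{Exp}(e^{hS})\le h\,\mathbf{Exp}(S)+\tfrac12Kmh^2.$$
Provided that
$$2D\le Km/400^2,\tag{8}$$
optimizing over $h$ yields $\mathbf{Exp}(S)^2\le2KmD$. Hence $\mathbf{Exp}(S^2)\le Km(1+2D)$, and the same holds for $S'$.

Adding an edge $tt'$ with $t\in T$ and $t'\in T'$ multiplies $e^D$ by $1-\mathbf{Exp}(\xi_t\xi_{t'})$. The average of this over the $m^2$ choices is at most
$$1+\frac{2|\mathbf{Exp}(SS')|}{m^2}\le1+\frac{2K(1+2D)}m.$$
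So some choice multiplies $1+2D$ by at most $1+4K/m$.

Fix a small $\delta>0$, and start with no edges, so that $D=0$. For each edge of $B$ in turn, make such choices until $m=\lceil\delta N\rceil$. Throughout this process,
$$1+2D\le(\delta^{-4K})^{42}.$$
This bound does not depend on $N$, so (8) holds at every step when $N$ is large.

Now complete the matchings arbitrarily. Since $1-\xi_v\xi_w\le2$, the resulting full lift has $D\le\delta^{-168K}+42\lceil\delta N\rceil\log2$. For small $\delta$ and large $N$, this contradicts (7). $\square$

**Proof of Lemma 7** Take a block $H$ from Lemma 10 with $K=1000$, and let $\nu$ be the distribution of its random independent set. Write
$$M=|I\cap T|,\qquad \tau_t=\mathbf{Exp}(y_t),\qquad v_t=\tau_t(1-\tau_t),\qquad c_t=\mathbf{Cov}(y_t,M).$$

Take $N$ *positive* and $N$ *negative* copies of $H$. For each $t\in T$, independently order the positive copies and the negative copies uniformly at random. The $j$th link of type $t$ joins the terminal $t$ of the $j$th positive copy to the terminal $t$ of the $j$th negative copy. It has centre $\tau_t$ and strength $J_t\in(\frac1{500},\frac1{100})$.

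For any set of these links, let $D$ be the logarithm of the expected product of their multipliers $1-J_t(y-\tau_t)(y'-\tau_t)$, where the copies are sampled independently.

We first bound $D$ when all the links are present. Apply Fact 9 with one distribution $\nu$ for each copy, and the distribution
$$\nu_t(y,y')=p_t(y)p_t(y')\bigl(1-J_t(y-\tau_t)(y'-\tau_t)\bigr)$$
for each link. To make these log-supermodular, complement the side containing $T$ in the negative copies, and the other side in the positive copies.

On the positive and negative copies, take $b=(1\pm\gamma(M-\mathbf{Exp}(M)))\nu$ respectively. On a link of type $t$, take
$$b=\left(1+\frac{\gamma c_t(y-y')}{v_t(1+J_tv_t)}\right)\nu_t.$$
Both give the terminals the means $\tau_t\pm\gamma c_t$, so they are consistent. By (5),
$$\frac DN\ge\gamma^2\left(\sum_t\frac{c_t^2}{v_t}-\sum_t\frac{c_t^2}{v_t(1+J_tv_t)}-\mathbf{Var}(M)\right)+O(\gamma^3).$$
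The difference of the two sums is at least $\frac1{600}\sum_tc_t^2$. Since $\sum_tc_t=\mathbf{Var}(M)$,
$$\sum_tc_t^2\ge\mathbf{Var}(M)^2/|T|>1000\,\mathbf{Var}(M).$$
Hence $D\ge c_1N$ for a constant $c_1>0$, whatever the orderings.

Now add the links one at a time, type by type, but omit the last $\lceil\delta N\rceil$ links of each type, where $\delta=\min\{\frac12,c_1/(4|T|)\}$. One link changes $D$ by at most 1. So for large $N$, the process still raises $D$ from 0 to at least $c_1N/2$. There is therefore a step at which the expected increase is at least $2\eta$, where $\eta=c_1/(4|T|)$.

Stop just before that step, and let $t$ be its type. There are $m\ge\delta N$ unlinked copies of $t$ of each sign. Let $s_+$ and $s_-$ be the averages of $y-\tau_t$ over these two sets. The next link joins a uniformly random pair of them, and $\log(1+w)\le w$, so
$$\mathbf{Exp}(s_+s_-)\le-2\eta.$$
Here the expectation is over both the graph and its random independent set.

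Since $|s_\pm|\le1$, we have $s_+s_-\le-\eta$ with probability at least $\eta$. The joint distribution is symmetric under exchanging positive and negative copies. So each of the events $s_+\ge\eta$ and $s_+\le-\eta$ has probability at least $\eta/2$.

For a given graph, put $f(h)=\log\mathbf{Exp}(e^{hms_+})$, and take $h=\pm N^{-1/4}$. For either sign, with probability at least $\eta/4$ over the graph,
$$f(h)\ge|h|\eta m+\log(\eta/4).$$
A transposition in one ordering affects at most two links and one unlinked terminal, so it changes $f(h)$ by $O(1)$. By the bounded differences inequality for permutations [13], $f(h)$ is within $N^{2/3}$ of its mean with probability tending to 1.

As $|h|m\ge\delta N^{3/4}$, it follows that for large $N$ a single graph satisfies $f(h)\ge|h|\eta m/2$ for both signs. Since $f$ is convex and $f(0)=0$, this inequality extends to all $|h|\ge N^{-1/4}$.

This graph is a block whose terminals are the $m$ unlinked positive copies of $t$. Its normalized log-moment generating function $\tau_th+f(h)/m$ is convex, with slopes in $[0,1]$. Pass to a subsequence along which $t$ is fixed and these functions converge. The one-sided derivatives of the limit at 0 differ by at least $\eta$. Writing them as $\theta-r$ and $\theta+r$ proves the lemma. $\square$

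# 2 Graphs without Heavy Edges

In this section we prove Theorem 3. All weights are now 1. The *influence* of $w$ on $v\ne w$ is
$$\mathbf{Pr}(v\in I\mid w\in I)-\mathbf{Pr}(v\in I\mid w\notin I).$$
The *total influence* of $w$ is the sum of the absolute values of its influences.

Conditioning on the status of some vertices leaves the uniform distribution on the independent sets of an induced subgraph. Deleting vertices cannot create a heavy edge. So the following lemma also applies under any such conditioning.

**Lemma 11** *In a graph with no heavy edge, every vertex $w$ has total influence at most $56\deg w$.*

We combine it with two known results. The *Glauber dynamics* for a distribution on $\{0,1\}^n$ resamples a uniformly random coordinate, given the others. For uniform independent sets, it is IDD without the drag move.

**Fact 12** *(a) [1] Consider a distribution on $\{0,1\}^n$. Suppose that whenever all but $j+1$ coordinates are fixed, every coordinate that is not then determined has total influence at most $\eta_j<j$. Then the Glauber dynamics has spectral gap at least $\frac1n\prod_{j=1}^{n-1}(1-\eta_j/j)$.*

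*(b) [5] Suppose that $G$ has maximum degree at most $\Delta$, and that all total influences in its induced subgraphs are at most $\eta$. Then the Glauber dynamics on its independent sets has log-Sobolev constant at least $1/(Cn)$, where $C=C(\Delta,\eta)$.*

**Proof of Theorem 3:** IDD is symmetric and holds with probability at least $\frac12$. Its off-diagonal transition probabilities are at least those of the Glauber dynamics, so the same is true of its spectral gap and its log-Sobolev constant. There are at most $2^n$ states. For fixed $\Delta$, Lemma 11, Fact 12(b) and the log-Sobolev bound on mixing [6] now give $O(n\log n)$.

For unbounded degrees, let $S$ be the set of vertices of degree at most 5, and apply Fact 12(a) to the distribution of $y_S$. Each influence has absolute value at most $\frac12$, so we can take $\eta_j=\min\{280,j/2\}$. The resulting gap is $n^{-O(1)}$.

To transfer this to $G$, let $f$ be a function of the independent set, and put $\bar f=\mathbf{Exp}(f\mid y_S)$. Write $\mathcal E_B(f)$ for the expected conditional variance of $f$, given everything outside $B$. The vertices outside $S$ are pairwise nonadjacent, and so are independent given $y_S$. Therefore
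$$\mathbf{Var}(f)\le\sum_{u\notin S}\mathcal E_{\{u\}}(f)+n^{O(1)}\sum_{v\in S}\mathbf{Exp}\bigl(\mathbf{Var}(\bar f\mid y_{S-v})\bigr).$$

For $v\in S$, let $B_v=\{v\}\cup(N_v\setminus S)$, which has at most 5 vertices. Given $y_{S-v}$, the vertices outside $S\cup B_v$ are independent of $y_{B_v}$. By convexity of variance, the term for $v$ in the last sum is at most $\mathcal E_{B_v}(f)$.

There are only finitely many graphs on at most 5 vertices, so $\mathcal E_{B_v}(f)\le C'\sum_{u\in B_v}\mathcal E_{\{u\}}(f)$ for an absolute constant $C'$. Thus
$$\mathbf{Var}(f)\le n^{O(1)}\sum_u\mathcal E_{\{u\}}(f).$$
The Glauber dynamics, and hence IDD, has spectral gap $n^{-O(1)}$. This gives polynomial mixing. $\square$

It remains to prove the lemma. For a vertex $v$ of a rooted tree, let $p_v$ now denote the probability that $v$ lies in a uniformly random independent set of its own subtree.

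**Fact 13** [19, 4] *There is a subtree of the tree of self-avoiding walks from $w$, containing the root, for which the total influence of $w$ is at most*
$$\sum_{v\ne\mathrm{root}}P(v).$$
*Here $P(v)$ is the product of $p_u$ over the path from the root to $v$, including $v$ and excluding the root.*

**Proof of Lemma 11** Call a vertex of this tree *small*, *medium* or *large* according as the corresponding vertex of the graph has degree at most 4, exactly 5, or at least 6. Away from the root:

- a small vertex has at most 3 children;
- a medium vertex has at most 4 children, none of them large;
- a large vertex has only small children.

Below, sums over $u$ run over the children of $v$. Put $s_v=-\sum_u\log(1-p_u)$, so that $p_v=1/(1+e^{s_v})$. If $v$ has at most $d$ children, the concavity of $\sqrt{1-e^{-s}}$ gives
$$\sum_u\sqrt{p_u}\le d\sqrt{1-e^{-s_v/d}}.\tag{9}$$

Define
$$g(v)=\begin{cases}\min\bigl\{3.54\sqrt{1-e^{-s_v/3}},\ \frac53\bigr\}&\text{if $v$ is small},\\[2pt] 4\sqrt{1-e^{-s_v/4}}&\text{if $v$ is medium},\\[2pt] \frac53s_v&\text{if $v$ is large}.\end{cases}$$
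The comparison with $\sqrt{p}$ that follows corresponds to the potential of Li, Lu and Yin [10]. The cap at $\frac53$ is what lets us add up over any number of small children.

We claim that
$$p_vg(v)\le0.55,\qquad p_vg(v)\le\begin{cases}0.99\sqrt{p_v}&\text{if $v$ is small or medium},\\ 1.16\sqrt{p_v}&\text{if $v$ is large}.\end{cases}\tag{10}$$

The weighted AM–GM inequality gives $p\le t^t(1-t)^{1-t}e^{-(1-t)s}$ for $0<t<1$. With $t=\frac14,\frac13,\frac1{10}$, we obtain
$$p\le0.57e^{-3s/4},\qquad p\le0.53e^{-2s/3},\qquad p\le0.723e^{-9s/10}.$$
On $[0,1]$, the maximum of $q^j(1-q)$ is $j^j/(j+1)^{j+1}$. For $j=3,\frac{16}3,\frac94,4$, this is less than $0.1055$, $0.0632$, $0.1346$ and $0.082$ respectively. Taking $q=e^{-s/4}$ for medium vertices and $q=e^{-s/3}$ for small ones, we get the following bounds, which prove (10).

| | bound on $pg^2$ | bound on $(pg)^2$ |
|---|---|---|
| medium | $16(0.57)(0.1055)<0.963$ | $16(0.53)^2(0.0632)<0.285$ |
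| small | $3.54^2(0.57)(0.1346)<0.962$ | $3.54^2(0.53)^2(0.082)<0.289$ |
| large | $\frac{25}9(0.723)(\frac{20}{9e})^2<1.343$ | $\frac{25}9(0.57)^2(\frac4{3e})^2<0.218$ |

Next we show that every vertex $v$ other than the root satisfies
$$\sum_up_ug(u)\le0.99\,g(v).\tag{11}$$

*Case 1: $v$ is medium.* No child is large, so (9) and (10) give (11) directly.

*Case 2: $v$ is small.* By (9) and (10), the sum is at most $3.48\sqrt{1-e^{-s_v/3}}$. It is also at most $3(0.55)=0.99\cdot\frac53$. Together these give (11).

*Case 3: $v$ is large.* Each child $u$ is small, so $s_u\le3\log2$ and $p_u\ge\frac19$. It follows that $p_u\le-0.95\log(1-p_u)$. Since $g(u)\le\frac53$, the sum is at most $0.95\,g(v)$.

Let $A_j$ be the sum of $P(v)g(v)$ over the vertices at depth $j$. Then $A_1\le0.55\deg w$ by (10), and $A_{j+1}\le0.99A_j$ by (11).

Every vertex $v$ other than the root also satisfies $\sum_up_u\le g(v)$. For small and medium $v$, this follows from (9) and $p_u\le\frac12$. For large $v$, it follows from $\sum_up_u\le s_v$. So the sum of $P$ over depth $j+1$ is at most $A_j$. By Fact 13, the total influence of $w$ is at most
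$$\tfrac12\deg w+\sum_{j\ge1}A_j\le56\deg w.\qquad\square$$

The constant in our $O(n\log n)$ bound depends on $\Delta$. We have not determined whether this dependence is necessary.
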